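# False local minimizers in smoothing methods for mathematical programs with nonsymmetric cone complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mathematical programs with complementarity constraints over a proper convex cone $K$, and methods that replace the projection onto $K$ by smooth maps $\Phi_\mu$. The cone is assumed to be definable in an o-minimal structure, or to be facially exposed together with its dual. The maps are assumed to be firmly nonexpansive, to lie within $O(\mu)$ of the projection, and to have $O(1/\mu)$-Lipschitz Jacobians. We prove that, if $K$ is not symmetric, every such method fails for an open set of objective functions. Along a subsequence, local minimizers of the smoothed programs converge to a point that has a feasible descent direction and is not M-stationary, although the constraint map is a linear isomorphism. On a symmetric cone, limits of local minimizers under CHKS smoothing are M-stationary when the data are $C^2$ and the constraint Jacobian is surjective. Within these classes, convergence to M-stationary points therefore characterizes symmetric cones.

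**Keywords:** Cone complementarity constraints; smoothing method; M-stationary point; symmetric cone

**AMS Subject Classification:** 90C33; 65K05; 52A20

## 1 Introduction

Let $J$ be a finite-dimensional Euclidean space. Let $K\subset J$ be a proper cone, that is, a closed pointed convex cone with nonempty interior, and let $K^*$ be its dual. We study the problem

$$\min\ f(w)\quad\text{s.t.}\quad (H(w),G(w))\in\Gamma:=\{(u,v)\in K\times K^*:\langle u,v\rangle=0\},\tag{1.1}$$

where $f:R^m\to R$ and $H,G:R^m\to J$ are continuously differentiable. We call $K$ symmetric if its linear automorphisms act transitively on its interior and it is self-dual for some inner product.

A basic instance of (1.1) is the bilevel program

$$\min\ f(y,y-x)\quad\text{s.t.}\quad y=\operatorname{argmin}\{\|y'-x\|^2:y'\in K\}.\tag{1.2}$$

Here $H=y$ and $G=y-x$. The lower level is strongly convex and $(H,G)$ is a linear isomorphism, so (1.2) amounts to minimizing $f$ over $\Gamma$.

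The constraint in (1.1) is equivalent to $H=P_K(H-G)$, where $P_K$ is the projection onto $K$. A smoothing method replaces $P_K$ by a differentiable map $\Phi_\mu$ and lets $\mu\downarrow0$. For the nonnegative orthant, this approach was developed by Facchinei, Jiang and Qi [7]. Fukushima and Pang [9] showed that second-order points of the smoothed programs have B-stationary limits under linear independence and a nondegeneracy condition. Scholtes [16] obtained M-stationary limits for a related regularization.

Yan and Fukushima [19] extended the smoothing method to symmetric cones and proved convergence to C-stationary points. Stronger stationarity concepts were later worked out for semidefinite and second-order cones [5, 20], and augmented Lagrangian methods for the semidefinite case are analyzed in [11, 15]. Smoothing itself needs no symmetry. Barriers provide it on any proper cone [4], and barrier smoothing is used in bilevel optimization [18]. This raises the question whether the symmetric cones of [19] are just a convenient setting, or whether smoothing ceases to be reliable beyond them.

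The aim of this paper is to answer this question for cones that are definable, or facially exposed together with their duals (Assumption 1). We admit all firmly nonexpansive smoothing maps with error $O(\mu)$ and $O(1/\mu)$-Lipschitz Jacobian (Assumption 2). They need not come from a barrier, be gradients, or be rescalings of one map. We prove that *some such smoothing guarantees M-stationary limits of local minimizers, for all $C^2$ data with surjective constraint Jacobian, if and only if $K$ is symmetric.* The main part is necessity. If $K$ is not symmetric, each of these smoothings fails on (1.2) for an open set of objectives. This applies to the exponential cone, the nonsymmetric power and $p$-order cones, and every nonsimplicial polyhedral cone.

The closest characterizations of symmetric cones known to us assume a self-scaled barrier [10] or a gauge-reversing map, as in Walsh's theorem [17]. Our hypothesis supplies neither. It says only that certain linear functions have no stable local minimum on the smoothed set. We borrow two ideas. The passage to the set of minimizers of a linear function is Kuiper's top-set method for tight immersions; see [3]. The construction of automorphisms from positive projections and faces of rank two follows Alfsen and Shultz [1].

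Section 2 gives a criterion for symmetry in terms of faces. Section 3 shows that a smoothed feasible set without false local minimizers forces this criterion. Section 4 states the method and the convergence results, and Section 5 concludes.

In what follows, a nonzero vector of a cone is called extreme or exposed if its ray is. A cone counts as an exposed face of itself. We write ri and bd for relative interior and boundary. For a face $F$, we denote by $F^*$ the cone of linear functionals on $\operatorname{span}F$ that are nonnegative on $F$, and by $a|_F$ the restriction of $\langle a,\cdot\rangle$ to $\operatorname{span}F$. We fix $e\in\operatorname{int}K$ and $e^*\in\operatorname{int}K^*$. The letter $C$ denotes constants that may change from line to line. A feasible point $\bar w$ is *M-stationary* if

$$\nabla f(\bar w)=H'(\bar w)^*a+G'(\bar w)^*b$$

for some $(a,b)$ such that $-(a,b)$ is a limiting normal [14] to $\Gamma$ at $(H(\bar w),G(\bar w))$.

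## 2 Pure cones and frames

We use standard facts from convex analysis [13]. Exposed vectors are dense among extreme vectors. If a set of rays generates a dense subcone of a proper cone, its closure contains all extreme rays. For a face $F$ of $K$, the cone $K^*|_F$ is dense in $F^*$.

**Assumption 1.** Either $K$ is definable in an o-minimal structure on the real field, or all faces of $K$ and $K^*$ are exposed.

Semialgebraic, exponential, power and $p$-order cones are definable. The only consequence of definability that we need is that two dense definable subsets of a definable set have dense intersection. This follows from the inequality $\dim(\operatorname{cl}A\setminus A)<\dim A$ for nonempty definable $A$ [6, Chapter 4].

**Definition 2.1** The cone $K$ is *pure* if, for every exposed vector $a\in K^*$ and every exposed face $F$ of $K$, the functional $a|_F$ is zero or extreme in $F^*$, and the same holds with $K$ and $K^*$ interchanged.

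Faces $F\subset K$ and $P\subset K^*$ form a *dual pair* if restriction is an isomorphism from $\operatorname{span}P$ onto $(\operatorname{span}F)^*$ that maps $P$ onto $F^*$. We then regard $F$ as a proper cone with dual $P$.

**Lemma 2.1** *Let $K$ be pure and satisfy Assumption 1.*

*(a) If $r\in K$ and $n\in K^*$ are exposed and $\langle r,n\rangle>0$, then $F=K\cap n^\perp$ and $P=K^*\cap r^\perp$ form a dual pair. The cone $F$ is pure and satisfies Assumption 1.*

*(b) Every extreme vector of $K$ or $K^*$ is exposed.*

**Proof:** (a) Since $n$ is exposed, $K^*\cap F^\perp=R_+n$. Thus $P\cap F^\perp=\{0\}$, and $P|_F$ is closed.

Let $Y$ be the set of nonzero functionals $a|_F$ with $a$ exposed in $K^*$. It generates a dense subcone of $F^*$. By purity, it is therefore a dense subset of the set of extreme vectors of $F^*$. For $a|_F\in Y$, the set

$$Q=\{a'\in K^*:a'|_F\in R_+\,a|_F\}$$

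is a face of $K^*$ containing the independent vectors $a$ and $n$. This face is exposed for a dense set of $a|_F\in Y$. That is clear in the second case of Assumption 1. In the definable case, a dense set of elements of $Y$ are exposed in $F^*$, and if $y\in F$ exposes $a|_F$, then $Q=K^*\cap y^\perp$.

When $Q$ is exposed, $r|_Q$ is extreme in $Q^*$. As $\dim Q\ge2$, it vanishes at some nonzero $a'\in Q$. Then $a'\in P$, and $a'|_F$ is a positive multiple of $a|_F$. Hence $P|_F=F^*$. In the same way $F|_P=P^*$, and a comparison of dimensions shows that $F,P$ form a dual pair.

An exposed face $F\cap a^\perp$ of $F$, where $a\in P$, equals $K\cap(n+a)^\perp$ and so is exposed in $K$. The same argument applies to $P$. Thus $F$ is pure. Both alternatives of Assumption 1 pass to the dual pair $F,P$.

(b) We use induction on $\dim K$, the case $\dim K=1$ being trivial. Let $x\in K$ be extreme. The exposed face $Q=K^*\cap x^\perp$ is nonzero. If $\dim Q\ge2$, an exposed vector of $K$ that does not vanish on $Q$ cuts out a smaller exposed face, which is nonzero by purity. Hence $Q$ contains an exposed vector $n$ of $K^*$.Choose an exposed $r$ with $\langle r,n\rangle>0$. By (a) and induction, $x$ is exposed in $F$, and therefore in $K$. The proof for $K^*$ is the same. □

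In the situation of (a), let $\Pi$ be the projection onto $\operatorname{span}F$ along $P^\perp$. Then $\Pi K=F$, $\Pi^*K^*=P$ and $K\cap\ker\Pi=R_+r$. By purity, $\Pi$ maps every extreme vector outside $R_+r$ to an extreme vector of $F$.

A *frame* consists of extreme vectors $r_1,\dots,r_N\in K$ and $n_1,\dots,n_N\in K^*$ such that

$$\langle r_i,n_j\rangle=\delta_{ij},\qquad \sum_i r_i\in\operatorname{int}K,\qquad\sum_i n_i\in\operatorname{int}K^*.$$

For $I\subset\{1,\dots,N\}$, define the exposed faces

$$K_I=K\cap\{n_j:j\notin I\}^\perp,\qquad K_I^*=K^*\cap\{r_j:j\notin I\}^\perp .$$

We abbreviate $K_{\{1,2\}}$ to $K_{12}$.

**Lemma 2.2** *Let $K$ be pure and satisfy Assumption 1.*

*(a) Extreme vectors $r_1,n_1$ with $\langle r_1,n_1\rangle=1$ extend to a frame. If $x\in K\setminus R_+r_1$ is extreme, we may take $r_2=\Pi x$, and then $x\in K_{12}$.*

*(b) For every frame, $K_I$ and $K_I^*$ form a dual pair. The cone $K_I$ is pure, satisfies Assumption 1, and has the frame $(r_i,n_i)_{i\in I}$. Moreover, $K_{\{i\}}=R_+r_i$, and $K\cap a^\perp=K_{I^c}$ for $a\in\operatorname{ri}K_I^*$. The dual statements also hold.*

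*(c) If there is a frame with $N=2$, every nonzero boundary vector of $K$ or $K^*$ is exposed.*

**Proof:** Apply Lemma 2.1 to $r_1,n_1$. By the duality of $F$ and $P$, the vectors $(r_i,n_i)_{i\ge2}$ complete a frame of $K$ exactly when they form a frame of $F$. Induction gives (a), since $\langle n_j,x\rangle=\langle n_j,\Pi x\rangle=0$ for $j\ge3$.

Removing the indices outside $I$ one at a time gives the first assertions of (b). The vector $r_i$ is both extreme and relatively interior in $K_{\{i\}}$, so this face is a ray. Every $a\in\operatorname{ri}K_I^*$ has the same zeros in $K$ as $\sum_{i\in I}n_i$.

For (c), a boundary vector of $K$ lies in $K\cap n^\perp$ for some extreme $n$. We have $\langle r_i,n\rangle>0$ for some $i$. Lemma 2.1 and (b) then give $\dim(K\cap n^\perp)=\dim(K^*\cap r_i^\perp)=1$. The proof for $K^*$ is the same. □

**Proposition 2.3** *Let $K$ be pure and satisfy Assumption 1. Suppose that every frame with $N\ge2$ satisfies*

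$$\langle n_1+n_2,x\rangle(r_1+r_2)-x\in K\qquad\text{for all }x\in K_{12}.\tag{2.1}$$

*Then $K$ is symmetric.*

**Proof:** Take extreme $r,n$ with $\langle r,n\rangle=1$, and put $\Pi_1x=\langle n,x\rangle r$. Since $\Pi\Pi_1=\Pi_1\Pi=0$, the maps

$$T_t=t^2\Pi_1+t(I-\Pi_1-\Pi)+\Pi,\qquad t\ne0,$$

satisfy $T_sT_t=T_{st}$. We first show that they are automorphisms of $K$. It suffices to prove that $T_{-t}x\in K$ for $t>0$ and extreme $x$.

This is clear if $x\in R_+r$ or $x\in F$. Otherwise, choose a frame with $r_1=r$, $n_1=n$ and $r_2=\Pi x$. Write $x=\alpha r_1+r_2+y$, where $\alpha=\langle n,x\rangle>0$. Replace $(r_1,n_1)$ by $(t\alpha r_1,n_1/(t\alpha))$ in (2.1). We obtain

$$t\alpha r_1+t^{-1}r_2-y=t^{-1}T_{-t}x\in K .$$

Let $\chi(u)=\log\int_{K^*}\exp(-\langle u,v\rangle)\,dv$ and $u^\sharp=-\nabla\chi(u)$. By [8, Section I.3], the Hessian of $\chi$ is positive definite, and $u\mapsto u^\sharp$ is a bijection from $\operatorname{int}K$ onto $\operatorname{int}K^*$. Also, $(Tu)^\sharp=(T^*)^{-1}u^\sharp$ for every automorphism $T$.

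Fix $u\in\operatorname{int}K$ and put $S=\nabla^2\chi(u)$. The map $T_{-1}$ fixes $u$ if and only if $T_{-1}^*$ fixes $u^\sharp$. In that case, differentiating $(T_tu)^\sharp=(T_t^*)^{-1}u^\sharp$ at $t=1$ gives

$$\langle n,u\rangle\,Sr=\langle r,u^\sharp\rangle\,n.\tag{2.2}$$

Given an extreme $r$, choose $\tau>0$ with $u-\tau r\in\operatorname{bd}K$, and an extreme $n$ vanishing there. We may assume $\langle r,n\rangle=1$. Then $T_{-1}u=u$, and (2.2) gives $Sr\in K^*$. Starting instead from an extreme $n$ and $u^\sharp$, the same construction gives $n\in SK$. Thus $SK=K^*$, so $K$ is self-dual for $\langle S\cdot,\cdot\rangle$.

In the first construction, $T_tu=u+(t^2-1)\tau r$. Hence adding an extreme vector does not change the orbit of an interior point. Any $u,u'\in\operatorname{int}K$ therefore lie in the orbit of $u+u'$. □

## 3 Smoothing functions and the smoothed feasible set

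**Assumption 2.** The maps $\Phi_\mu:J\to J$, $\mu>0$, are continuously differentiable, and there is a constant $L$ such that, for all $z,z'$ and $\mu$,

(a) $\langle\Phi_\mu(z)-\Phi_\mu(z'),z-z'\rangle\ge\|\Phi_\mu(z)-\Phi_\mu(z')\|^2$;

(b) $\|\Phi_\mu(z)-P_K(z)\|\le L\mu$;

(c) $\|\Phi_\mu'(z)-\Phi_\mu'(z')\|\le(L/\mu)\|z-z'\|$.

Condition (a) holds whenever $\Phi_\mu'$ is symmetric and lies between $0$ and $I$, as for the Chen–Mangasarian functions in [19]. The orders in (b) and (c) are the customary ones for smoothing; compare [2].

Such maps exist on every proper cone. One example is $\Phi_\mu(z)=\mathbb E\,P_K(z+\mu\xi)$ with $\xi$ standard Gaussian. Another is

$$\Phi_\mu=(I+\mu^2\nabla B)^{-1},\tag{3.1}$$

where $B$ is a logarithmically homogeneous self-concordant barrier with parameter $\nu$ [12]. Here $u=\Phi_\mu(z)\in K$ and $v=u-z\in K^*$ satisfy $\|u-P_K(z)\|^2\le\langle u,v\rangle=\nu\mu^2$. Also $\Phi_\mu(z)=\mu\Phi_1(z/\mu)$, and self-concordance gives $\|\Phi_1''\|\le1/4$. For a symmetric cone with its Jordan trace inner product and $B=-\log\det$, (3.1) is the CHKS function.

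The smoothed program is

$$\min\ f(w)\quad\text{s.t.}\quad (H(w),G(w))\in\Gamma_\mu:=\{(\Phi_\mu(z),\Phi_\mu(z)-z):z\in J\}.\tag{3.2}$$

We identify a pair $\ell=(a,b)$ with the function $\ell(u,v)=\langle a,u\rangle+\langle b,v\rangle$. The following open set consists of pairs that cannot be M-multipliers, as shown in Section 4:

$$\mathcal W=\big(\operatorname{int}K^*\times(J\setminus K)\big)\cup\big((J\setminus K^*)\times\operatorname{int}K\big).$$

We say that $\ell$ has a *trap* on a closed set $M\subset J\times J$ if there are a bounded open set $O$ and a point $p\in M\cap O$ such that $\ell>\ell(p)$ on $M\cap\operatorname{bd}O$. By compactness, the same $O$ and $p$ serve for all nearby $\ell$.

**Definition 3.1** A nonempty closed set $M\subset J\times J$ is *admissible* if

(i) $\langle u-u',v-v'\rangle\le0$ for all $(u,v),(u',v')\in M$;

(ii) $M$ lies in a translate of $K\times K^*$;

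(iii) no $\ell\in\mathcal W$ has a trap on $M$.

This definition uses only the pairing between $u$ and $v$, so it also applies to dual pairs of faces. It is symmetric in $K$ and $K^*$, and we use the dual form of each statement below without further comment.

Let $M$ be admissible. Since traps persist under perturbation, every $\ell\in\operatorname{cl}\mathcal W$ and every bounded open $O$ satisfy

$$p\in M\cap O\quad\Longrightarrow\quad\ell(p')\le\ell(p)\ \text{ for some }p'\in M\cap\operatorname{bd}O.\tag{3.3}$$

Fixing $(u',v')$ in (i) gives

$$\langle u,v\rangle\le C(1+\|(u,v)\|)\qquad\text{on }M.\tag{3.4}$$

Together with (ii), this shows that all asymptotic directions of $M$ lie in $\Gamma$. Put

$$\sigma(a,b)=\inf\{\langle a,u\rangle+\langle b,v\rangle:(u,v)\in M\},\qquad(a,b)\in K^*\times K.$$

This function is finite, positively homogeneous, superadditive and upper semicontinuous. It is therefore continuous along every segment of its domain.

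We say that $(u_k,v_k)\in M$ *escapes along* $n$ if $u_k$ is bounded, $\|v_k\|\to\infty$, and $v_k/\|v_k\|\to n/\|n\|$. Dividing (i) by $\|v_k\|$, we then get

$$\limsup_k\langle n,u_k\rangle\le\sigma(n,0).\tag{3.5}$$

**Lemma 3.1** *Let $M$ be admissible.*

*(a) For each exposed $n\in K^*$, some sequence in $M$ escapes along $n$.*

*(b) The functions $\sigma(\cdot,0)$ and $\sigma(0,\cdot)$ are linear. After a translation of $M$ they vanish, and then $M\subset K\times K^*$. In this case we call $M$* normalized.

*(c) Let $M$ be normalized, let $F$ be an exposed face of $K$, and let $b\in F$. If $a,a'\in K^*$ and $a\le a'$ on $F$, then $\sigma(a,b)\le\sigma(a',b)$.*

**Proof:** Let $a\in\operatorname{int}K^*$, $b\in\operatorname{bd}K$, $\ell=(a,b)$ and $Q=K^*\cap b^\perp$. Let $n$ be an exposed vector of the cone $Q$. Choose $\beta\in J$ that is nonnegative on $Q$ and vanishes there exactly on $R_+n$. Then $b+\varepsilon\beta\notin\operatorname{int}K$, so $(a,b+\varepsilon\beta)\in\operatorname{cl}\mathcal W$.

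For $0<\delta<1$, choose $p\in M$ with $\ell(p)\le\sigma(\ell)+\delta^2$. Put $\rho=(1+\|p\|)/\delta$ and $\varepsilon=\delta/\rho$. By (3.3), there is $p'=(u',v')\in M$ with $\|p'\|=\rho$ and

$$\ell(p')+\delta\langle\beta,v'/\rho\rangle\le\sigma(\ell)+(1+\|\beta\|)\delta^2 .$$

Consequently $\ell(p')\le\sigma(\ell)+C\delta$ and $\langle\beta,v'/\rho\rangle\le C\delta$. By (ii), both $u'$ and $\langle b,v'\rangle$ remain bounded as $\delta\downarrow0$. Every accumulation point of $v'/\rho$ is thus a unit vector of $Q$ on which $\beta$ vanishes. So $p'$ escapes along $n$, and the case $b=0$ proves (a). By (3.5) and superadditivity,

$$\sigma(a+tn,b)=\sigma(a,b)+t\sigma(n,0),\qquad t\ge0.\tag{3.6}$$

The exposed vectors of $Q$ span $\operatorname{span}Q$. For $b=0$, (3.6) therefore shows that $\sigma(\cdot,0)$ has constant partial derivatives along a basis. It is linear on $\operatorname{int}K^*$, and hence on $K^*$. This proves (b).

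If $M$ is normalized, (3.6) shows that $\sigma(\cdot,b)$ is constant on $\operatorname{int}K^*$ along all directions in $\operatorname{span}Q$. This is trivially true for $b\in\operatorname{int}K$ as well. The face $K\cap Q^\perp$ lies in $F$, and its dual cone in $J$ is $\operatorname{cl}(K^*+\operatorname{span}Q)$.

For $a,a'$ as in (c) and $\varepsilon>0$, the vector $a'-a+\varepsilon e^*$ is strictly positive on the nonzero points of that face. It therefore equals $k+q$ with $k\in K^*$ and $q\in\operatorname{span}Q$. Hence

$$\sigma(a'+2\varepsilon e^*,b)=\sigma(a+\varepsilon e^*+k,b)\ge\sigma(a,b).$$

Letting $\varepsilon\downarrow0$ proves (c). □

We call a normalized admissible set *rounded* if $\sigma(a,b)>0$ whenever $\langle a,b\rangle>0$.

**Lemma 3.2** *If $K$ has a rounded set, then $K$ is pure.*

**Proof:** Let $a\in K^*$ be exposed. By Lemma 3.1(c), $\sigma(a,b)=\kappa(\langle a,b\rangle)$ for a concave function $\kappa$, which is positive on $(0,\infty)$. Taking $b\in K$ with $\langle a,b\rangle=1$, we find

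$$\kappa(t)/t=\sigma(a/t,b)\to0\qquad(t\to\infty).\tag{3.7}$$

Let $y\in K$ be extreme with $\langle a,y\rangle>0$. Let $a'\in K^*$ satisfy $\theta:=\langle a',y\rangle/\langle a,y\rangle>0$. Then

$$\sigma(a',y)\ge\theta\,\kappa(\langle a,y\rangle/\theta).\tag{3.8}$$

For exposed $y$ this is an equality, because $\sigma(a',y)=\sigma(\theta a,y)$ by Lemma 3.1(c). The general case follows from density and upper semicontinuity.

Suppose that $a|_F$ is neither zero nor extreme for some exposed face $F$. Then $a|_F=a_1+a_2$, where $a_1,a_2\in F^*$ are not multiples of $a|_F$. Both vanish wherever $a$ vanishes on $F$. Thus $a_1/a$ is nonconstant on the extreme vectors of $F$ at which $a>0$. We can choose two such vectors $y_1,y_2$ so that the numbers $\theta_i=a_i(y_i)/\langle a,y_i\rangle$ are positive and $\theta:=\theta_1+\theta_2>1$.

Given $t>0$, scale $y_i$ so that $\langle a,y_i\rangle=\theta_it$. Given $\varepsilon>0$, choose $a_i'\in K^*$ with $a_i'|_F$ so close to $a_i$ that $a_1'+a_2'\le a+\varepsilon e^*$ on $F$. Lemma 3.1(c) and superadditivity give

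$$\sigma(a+\varepsilon e^*,y_1+y_2)\ge\sigma(a_1',y_1)+\sigma(a_2',y_2).$$

Apply (3.8), let $a_i'|_F\to a_i$, and then let $\varepsilon\downarrow0$. We obtain $\kappa(\theta t)\ge\theta\kappa(t)$ for all $t>0$. Iterating this contradicts (3.7). □

The next lemma produces minimizers of functions that are not coercive on $M$.

**Lemma 3.3** *Let $M$ be normalized and admissible. Let $\ell=(a,b)\in K^*\times K$ satisfy $K\cap a^\perp=R_+r$ and $K^*\cap b^\perp=R_+n$, where $\langle r,n\rangle=1$. Then $\ell$ attains its minimum over $M$ at a point with $\langle n,u\rangle=\langle r,v\rangle$.*

**Proof:** Put $d(u,v)=\langle n,u\rangle-\langle r,v\rangle$ and $M_0=M\cap\{d=0\}$. Let $p\in M$ with $d(p)<0$.

The function $\ell_\varepsilon=(a,b+\varepsilon e)$ belongs to $\operatorname{cl}\mathcal W$. It is coercive on $M\cap\{d\le0\}$, since its only zero direction in $K\times K^*$ is $(r,0)$, where $d>0$. Apply (3.3) to the intersection of $\{d<0\}$ with a large ball. We obtain $p'\in M_0$ with

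$$\ell(p')\le\ell_\varepsilon(p')\le\ell_\varepsilon(p).$$

Letting $\varepsilon\downarrow0$ gives $\inf_{M_0}\ell\le\ell(p)$. If $d(p)>0$, use $(a+\varepsilon e^*,b)$ in the same way. Hence $\inf_{M_0}\ell=\sigma(\ell)$.

An asymptotic direction of $M_0$ on which $\ell$ vanishes has the form $t(r,n)$. It belongs to $\Gamma$, so $t=0$. Thus $\ell$ is coercive on $M_0$, and the infimum is attained. □

**Lemma 3.4** *Let $K$ satisfy Assumption 1 and have a rounded set $M$. Then every frame with $N=2$ satisfies (2.1).*

**Proof:** The assertion is immediate if $\dim K=2$, so let $\dim K\ge3$. By Lemmas 3.2 and 2.2(c), all nonzero boundary vectors of $K$ and $K^*$ are exposed. By Lemma 3.1(c), for nonzero $b\in\operatorname{bd}K$ and $\langle a,b\rangle>0$ we can write

$$\sigma(a,b)=\sqrt{\langle a,b\rangle}\;\eta_b(\log\langle a,b\rangle).$$

For nonzero $a\in\operatorname{bd}K^*$, define $\zeta_a$ in the same way. If both vectors are on the boundary and $\lambda=\log\langle a,b\rangle$, the identity $\sigma(ta,b)=t\sigma(a,b/t)$ becomes

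$$\eta_b(\lambda+\tau)=\zeta_a(\lambda-\tau),\qquad\tau\in R.\tag{3.9}$$

Apply (3.9) to boundary vectors $a,a',b,b'$ with all four pairings positive. It follows that $\eta_{b'}$ has the period

$$2\log\frac{\langle a,b\rangle\langle a',b'\rangle}{\langle a',b\rangle\langle a,b'\rangle}.$$

Take $b,b'$ on different rays. Their normal rays in $K^*$ are then different. Let $a'$ run along a short arc of $\operatorname{bd}K^*$ that starts at $a$ and first meets the normal ray of $b'$ at its endpoint. Such an arc exists because $\dim K\ge3$. The ratio takes all values in $(0,1]$, so $\eta_{b'}$ is constant.

By (3.9), all the functions $\eta_b$ and $\zeta_a$ equal one constant $2\gamma$. Since $M$ is rounded, $\gamma>0$. Hence

$$\sigma(a,b)=2\gamma\sqrt{\langle a,b\rangle}\qquad\text{if }a\in\operatorname{bd}K^*\text{ or }b\in\operatorname{bd}K.\tag{3.10}$$

Let $(u,v)$ be the minimizer of $(n_1,r_1)$ given by Lemma 3.3. Then $n_1$ minimizes $a\mapsto\langle a,u\rangle-\sigma(a,r_1)$ over $K^*$. By (3.10), this gives $u-\gamma r_1\in K\cap n_1^\perp=R_+r_2$. The dual argument applies to $v$. Repeating this with the indices interchanged, we find $s,t\ge0$ such that $M$ contains both

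$$(\gamma r_1+tr_2,\ \gamma n_1+tn_2)\quad\text{and}\quad(sr_1+\gamma r_2,\ sn_1+\gamma n_2).$$

Condition (i) gives $(\gamma-s)^2+(t-\gamma)^2\le0$. Therefore $\gamma(r_1+r_2,n_1+n_2)\in M$.

For $a\in\operatorname{bd}K^*$, $x\in K$ and $t>0$, evaluate $(ta,x/t)$ at this point and use (3.10). Taking the infimum over $t$ yields

$$\langle a,r_1+r_2\rangle\langle n_1+n_2,x\rangle\ge\langle a,x\rangle .$$

Since $\operatorname{bd}K^*$ generates $K^*$, this is (2.1). □

It remains to pass from longer frames to frames of length two.

**Lemma 3.5** *Let $K$ satisfy Assumption 1 and have a rounded set $M$. For every frame with $N\ge3$, the dual pair $K_{12},K_{12}^*$ has a rounded set.*

**Proof:** *Step 1: the form of minimizers.* Let $(u,v)\in M$ minimize some $(a,b)\in\operatorname{ri}K_I^*\times\operatorname{ri}K_I$. Let $\pi$ be the projection onto $\operatorname{span}K_I^*$ along $K_I^\perp$.

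The concave function $g(a')=\sigma(\pi a',b)$ is finite on a neighborhood of $a$ in $J$. By Lemma 3.1(c), it agrees with $\sigma(a',b)$ on $K^*$. Its supergradients lie in $\operatorname{span}K_I$. Since $a$ minimizes $\langle\cdot,u\rangle-g$ over $K^*$, this argument and its dual give

$$u\in\tilde u+K_{I^c},\qquad v\in\tilde v+K^*_{I^c}.\tag{3.11}$$

Here $\tilde u\in\operatorname{span}K_I$ and $\tilde v\in\operatorname{span}K_I^*$ are partial supergradients at $(a,b)$ of the restriction of $\sigma$ to $K_I^*\times K_I$. If $I=\{2,\dots,N\}$, then $\tilde u=\Pi u\in K$ and $\tilde v=\Pi^*v\in K^*$, so

$$\langle n_1,u\rangle\langle r_1,v\rangle\le\langle u,v\rangle.\tag{3.12}$$

*Step 2: existence of a minimizer.* Now put $I=\{3,\dots,N\}$. Fix $\ell=(a,b)\in\operatorname{ri}K_I^*\times\operatorname{ri}K_I$ at which the restriction of $\sigma$ is differentiable. Put $\ell_i=(n_i,r_i)$, and for $\varepsilon>0$ define

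$$\psi(\varepsilon)=\max_{i=1,2}\sigma(\ell+\varepsilon\ell_i)-\sigma(\ell),\qquad\rho(\varepsilon)=1+\psi(\varepsilon)/\varepsilon .$$

The function $\psi$ is nonnegative and nondecreasing, and $\psi(0+)=0$.

Let $\varepsilon\le1$. By Lemma 3.3, $\ell+\varepsilon\ell_2$ has a minimizer $p_\varepsilon=(u,v)$ with $\langle n_1,u\rangle=\langle r_1,v\rangle=:t$. It satisfies

$$\ell(p_\varepsilon)\le\sigma(\ell)+\psi(\varepsilon),\qquad\ell_2(p_\varepsilon)\le\rho(\varepsilon).$$

Since $\ell+\ell_1+\ell_2$ is interior to $K^*\times K$, we have $\|p_\varepsilon\|\le C(\rho(\varepsilon)+t)$. By (3.12) and (3.4), $t^2\le C(\rho(\varepsilon)+t)$. Hence $t\le C\sqrt{\rho(\varepsilon)}$.

Evaluate $\ell+2\varepsilon\ell_1$ at $p_\varepsilon$, and repeat the argument with the indices interchanged. This gives

$$\psi(2\varepsilon)\le\psi(\varepsilon)+C\varepsilon\sqrt{\rho(\varepsilon)}.$$

Sum this inequality over the values $2^{-j}\varepsilon$, $j\ge1$, using $\rho(2^{-j}\varepsilon)\le2^j\rho(\varepsilon)$. We get $\psi(\varepsilon)\le C\varepsilon\sqrt{\rho(\varepsilon)}$, that is, $\rho(\varepsilon)\le1+C\sqrt{\rho(\varepsilon)}$. Thus $\rho(\varepsilon)$ and $p_\varepsilon$ are bounded as $\varepsilon\downarrow0$. The set $T$ of minimizers of $\ell$ on $M$ is therefore nonempty.

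*Step 3: the properties of $T$.* By the choice of $\ell$, the pair $(\tilde u,\tilde v)$ in (3.11) is the same for all points of $T$. So $M'=T-(\tilde u,\tilde v)$ is a closed subset of $K_{12}\times K_{12}^*$ satisfying (i) and (ii).

Suppose that $\ell'=(a',b')$ has a trap on $M'$, where $a'\in\operatorname{ri}K_{12}^*$ and $b'\in\operatorname{span}K_{12}\setminus K_{12}$. Thickening the trap gives a bounded open $O\subset J\times J$ and a point $p\in T\cap O$ with $\ell'>\ell'(p)$ on $T\cap\operatorname{bd}O$. On the compact set $M\cap\operatorname{bd}O\cap\{\ell'\le\ell'(p)\}$, the function $\ell-\sigma(\ell)$ has a positive lower bound. Hence $\ell+\varepsilon\ell'$ has a trap on $M$ for small $\varepsilon>0$.

However, $a+\varepsilon a'\in\operatorname{int}K^*$. Also $b+\varepsilon b'\notin K$, because some element of $K_{12}^*$ is negative on $b'$ and vanishes on $b$. This contradicts (iii). The other half of $\mathcal W$ is treated dually, so $M'$ is admissible.

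Let $\sigma'$ be the function associated with $M'$. The face $K_{12}^*$ annihilates $\tilde u$, and $K_{12}$ annihilates $\tilde v$. Hence $\sigma'\ge\sigma$ on $K_{12}^*\times K_{12}$.

For exposed $n\in K_{12}^*$, Lemma 3.1(a) applied to $M'$ gives a sequence in $T$ escaping along $n$. By (3.5) for $M$, we get $\sigma'(n,0)=0$. Lemma 3.1(b) and the dual argument show that $M'$ is normalized. Since $\sigma'\ge\sigma$, it is rounded. □

**Theorem 3.6** *Let $K$ be a nonsymmetric proper cone satisfying Assumption 1. Let $\Phi$ satisfy conditions (a)–(c) of Assumption 2 with $\mu=1$. Then some $\ell\in\mathcal W$ has a trap on $M=\{(\Phi(z),\Phi(z)-z):z\in J\}$.*

**Proof:** Suppose not. Conditions (a) and (b) give (i) and (ii), so $M$ is admissible. By Lemma 3.1, some translate $M-(u_0,v_0)$ is normalized. We show that it is rounded.

Suppose that $\sigma(a,b)=0$ for this translate. The functions

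$$\langle a,\Phi(z)-u_0\rangle\quad\text{and}\quad\langle b,\Phi(z)-z-v_0\rangle$$

are nonnegative and tend to zero along a common sequence $z_k$. A nonnegative function $g$ on $J$ with Lipschitz gradient satisfies $\|\nabla g\|^2\le Cg$. Hence an accumulation point $A$ of $\Phi'(z_k)^*$ satisfies $Aa=0$ and $Ab=b$.

By (a), $\|2A-I\|\le1$. The map $2A-I$ interchanges $b+a$ and $b-a$, so these vectors have equal norms. Thus $\langle a,b\rangle=0$, and the translate is rounded.

By Lemma 3.2, $K$ is pure. By Lemmas 3.4 and 3.5, every frame with $N\ge2$ satisfies (2.1). Proposition 2.3 now shows that $K$ is symmetric, a contradiction. □

## 4 Algorithm and its limit points

We examine the method in the favorable situation where each subproblem is solved to local optimality.

**Algorithm 1**

*Step 1.* Choose a sequence $\mu_k\downarrow0$, and put $k=1$.

*Step 2.* Compute a local minimizer $w_k$ of (3.2) with $\mu=\mu_k$.

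*Step 3.* Increase $k$ by one and return to Step 2.

Our main result concerns problem (1.2), written in the variables $(u,v)=(y,y-x)$.

**Theorem 4.1** *Let $K$ be a nonsymmetric proper cone, and let Assumptions 1 and 2 hold. For every sequence $\mu_k\downarrow0$, there are a subsequence and a nonempty open set $\mathcal O\subset\mathcal W$ with the following properties. If $f:J\times J\to R$ is continuously differentiable and $\nabla f(0)\in\mathcal O$, then:*

*(a) for all large $k$ in the subsequence, $f$ has a local minimizer $p_k$ on $\Gamma_{\mu_k}$, and $\|p_k\|=O(\mu_k)$;*

*(b) the origin has a feasible descent ray for $f$ on $\Gamma$ and is not M-stationary.*

*If $\Phi_\mu(z)=\mu\Phi_1(z/\mu)$, no subsequence is needed.*

**Proof:** (a) Put $\Psi_k(z)=\mu_k^{-1}\Phi_{\mu_k}(\mu_kz)$. By Assumption 2 and the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to a map $\Phi$ satisfying (a)–(c) with $\mu=1$. In the case mentioned last, $\Psi_k=\Phi_1$ for all $k$.

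Write $q(z)=(\Phi(z),\Phi(z)-z)$. By Theorem 3.6, there are a nonempty open $\mathcal O\subset\mathcal W$, a bounded open $Z\subset J$, and $z_0\in Z$ such that

$$\ell(q(z_0))<\min_{z\in\operatorname{bd}Z}\ell(q(z))\qquad\text{for all }\ell\in\mathcal O.$$

Let $\ell=\nabla f(0)\in\mathcal O$. The functions

$$z\mapsto\mu_k^{-1}\Big(f\big(\mu_k\Psi_k(z),\,\mu_k(\Psi_k(z)-z)\big)-f(0)\Big)$$

converge to $\ell\circ q$ uniformly on $\operatorname{cl}Z$. For large $k$, their minima over $\operatorname{cl}Z$ are attained in $Z$. This proves (a).

(b) By duality, we may assume that $\nabla f(0)=(a,b)$ with $a\in\operatorname{int}K^*$ and $b\notin K$. Choose $v\in K^*$ with $\langle b,v\rangle<0$. Then $R_+(0,v)$ is a feasible descent ray.

Suppose that $-(a,b)$ is a limit of regular normals $-(a_j,b_j)$ at points $(u_j,v_j)\in\Gamma$. Since $(tu_j,v_j)\in\Gamma$ for $t\ge0$, we have $\langle a_j,u_j\rangle=0$. Thus $u_j=0$ for large $j$. The inclusion $\{0\}\times(v_j+K^*)\subset\Gamma$ then gives $b_j\in K$. Hence $b\in K$, a contradiction. □

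**Example 4.1** Let $K=\{u\in R^3:u_0\ge|u_1|,\ u_0\ge|u_2|\}$, with facet normals $n_i=(1,\pm1,0),(1,0,\pm1)$. Use (3.1) with $B(u)=-\sum_i\log\langle n_i,u\rangle$. Take the linear objective

$$a=(16,10,0)\in\operatorname{int}K^*,\qquad b=(4,5,0)\notin K.$$

Parametrize $\Gamma_1$ by $u$. At $u=(1,0,0)$, the gradient is $a-\sum_i\langle b,n_i\rangle n_i=0$, and the Hessian is

$$2\sum_i\langle b,n_i\rangle n_in_i^T=2\begin{pmatrix}16&10&0\\10&8&0\\0&0&8\end{pmatrix}\succ0.$$

So $\mu\big((1,0,0),(4,0,0)\big)$ is a strict local minimizer on $\Gamma_\mu$ for every $\mu>0$. Yet the objective equals $-t$ at the feasible points $u=0$, $v=t(1,-1,0)$, $t\ge0$. Another smoothing may repair this particular objective. By Theorem 4.1, none satisfying Assumption 2 repairs all objectives.

For the converse, we adapt the second-order arguments of [9, 16] to Euclidean Jordan algebras [8].

**Theorem 4.2** *Let $K$ be symmetric, and use (3.1) with $B=-\log\det$. Let $f,H,G$ be twice continuously differentiable. If $\bar w$ is an accumulation point of Algorithm 1 and $(H,G)'(\bar w)$ is surjective, then $\bar w$ is M-stationary.*

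**Proof:** A change of inner product acts on $v$ by a fixed linear isomorphism, so we may use the Jordan trace inner product. Then $\Gamma_\mu=\{(\mu x,\mu x^{-1}):x\in\operatorname{int}K\}$.

Choose $C^2$ coordinates $(p,\xi)$ near $\bar w$ with $p=(H,G)$. Along a subsequence, $(p_k,\xi_k)\to(\bar p,\bar\xi)$, where $\bar p\in\Gamma$, and $\nabla_\xi f(p_k,\xi_k)=0$. It suffices to show that $-\nabla_pf(\bar p,\bar\xi)$ is a limiting normal to $\Gamma$ at $\bar p$.

We suppress $k$ and write $p_k=(\mu x,\mu x^{-1})$ and $(a,b)=\nabla_pf(p_k,\xi_k)$. The point $p_k$ locally minimizes $\langle(a,b),p\rangle+C\|p-p_k\|^2$ on $\Gamma_\mu$, with $C$ independent of $k$. Let $U_x$ denote the quadratic representation of $x$. Testing with the curves

$$t\mapsto\big(\mu U_{x^{1/2}}\exp(th),\ \mu U_{x^{-1/2}}\exp(-th)\big)$$

gives, for all $h\in J$,

$$s:=U_{x^{1/2}}a=U_{x^{-1/2}}b,\qquad\langle s,h^2\rangle\ge-C\mu\big(\|U_{x^{1/2}}h\|^2+\|U_{x^{-1/2}}h\|^2\big).\tag{4.1}$$

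Let $x=\sum_ix_ic_i$ be a spectral decomposition. In the associated Peirce decomposition, $b_{ij}=x_ix_ja_{ij}$. After passing to a subsequence, divide the indices into $I_+$, $I_0$ and $I_-$, according as $x_i$ tends to $\infty$, to a positive number, or to $0$. Then

- $a_{ij}\to0$ for $i\in I_+$ and $j\in I_+\cup I_0$;
- $b_{ij}\to0$ for $i\in I_-$ and $j\in I_-\cup I_0$.

Taking $h$ in the $I_0\times I_0$ block in (4.1) shows that these blocks of $a$ and $b$ are within $o(1)$ of $K$. Define $(\hat a,\hat b)=(a,b)+o(1)$ by setting the listed components to zero and projecting the two $I_0\times I_0$ blocks onto $K$. Put

$$(\hat u,\hat v)=\Big(\sum_{i\in I_+}\mu x_ic_i,\ \sum_{i\in I_-}\mu x_i^{-1}c_i\Big)\in\Gamma .$$

These points tend to $\bar p$.

Since $u\circ v=0$ on $\Gamma$, every tangent vector $(\dot u,\dot v)$ at $(\hat u,\hat v)$ satisfies $\hat u\circ\dot v+\dot u\circ\hat v=0$. Thus $\dot v$ vanishes on the first listed set of components and $\dot u$ on the second. For $i\in I_+$ and $j\in I_-$, we get $\dot u_{ij}+x_ix_j\dot v_{ij}=0$. Moreover, the $I_0\times I_0$ blocks of $\dot u$ and $\dot v$ lie in $K$.

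It follows that $\langle\hat a,\dot u\rangle+\langle\hat b,\dot v\rangle\ge0$. So $-(\hat a,\hat b)$ is a regular normal at $(\hat u,\hat v)$, and passing to the limit completes the proof. □

Theorems 4.1 and 4.2 together give the characterization.

**Corollary 4.3** *For a proper cone $K$ satisfying Assumption 1, the following are equivalent.*

*(a) The cone $K$ is symmetric.*

*(b) There is a family satisfying Assumption 2 such that, for all $C^2$ data, every accumulation point of Algorithm 1 at which $(H,G)'$ is surjective is M-stationary.*

## 5 Conclusion

Under Assumptions 1 and 2, the symmetric cones considered by Yan and Fukushima [19] are exactly the cones on which smoothing can guarantee M-stationary limits of local minimizers, for $C^2$ data with surjective constraint Jacobian. On every other such cone, failure occurs for an open set of linear objectives, even when the lower level is a projection.

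The obstruction is specific to smoothing. At a KKT point of the penalty problem $\min\{\ell(u,v)+\rho\langle u,v\rangle:(u,v)\in K\times K^*\}$ with $\rho>0$, the condition $a\in\operatorname{int}K^*$ forces $u=0$ and then $b\in K$, and dually. So no $\ell\in\mathcal W$ has such a point.

We have not treated cones outside Assumption 1, which enters only through Lemma 2.1. Nor have we treated smoothing maps that are not firmly nonexpansive or that violate the two bounds in Assumption 2.
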